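\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{observation}[definition]{Observation}

\newcommand{\name}[1]{\textsc{#1}}
\newcommand{\val}{\operatorname{val}}

\title{From Existence to Lazy Reachability of Nash Equilibria\\ in Finitely Branching Sequential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a lazy improvement step, a player obtains a better play while changing her strategy only along that play. We study these dynamics on infinite, finitely branching trees, with any number of players whose preferences are strict weak orders. We show that if every restriction of the game to a subtree has a Nash equilibrium, then from every strategy profile some countable sequence of lazy improvements ends at a Nash equilibrium. The sequence may be transfinite, and at limit stages it passes to an accumulation point. No continuity or measurability is assumed. If the preferences have no infinite descending chains, lazy best responses suffice.

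In particular, lazy improvement can reach an exact equilibrium when the payoffs are Borel and finitely valued, or upper semicontinuous, and an $\varepsilon$-equilibrium when they are Borel and bounded above. Earlier results required continuous payoffs or $\Delta^0_2$ outcome sets. Examples show that ``some sequence'' cannot become ``every sequence'', and that accumulation points, arbitrary countable lengths and finite branching are all needed.
\end{abstract}

\section{Introduction}

A game may have Nash equilibria that its players cannot reach by improving their strategies one at a time. A finite game in which some equilibrium can be reached from every profile is called weakly acyclic (see \cite{young,fjs,milchtaich}). \name{Kukushkin} \cite{kukushkin} proved that finite sequential games are weakly acyclic: better-response dynamics terminate if the improving player changes her choices only along the new play.

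\name{Le Roux} and \name{Pauly} \cite{lp16,lp20} named this restriction \emph{lazy improvement} and took it to infinite trees. There the dynamics may run for transfinitely many steps, continuing from an accumulation point at each limit stage. They proved that on a finitely branching tree, with finitely many players and $\Delta^0_2$ winning sets, every maximal sequence is countable and ends at a Nash equilibrium. They also obtained several forms of convergence for continuous payoffs, and suggested $\Delta^0_2$ as a natural boundary for termination. The existence of equilibria is known far beyond these classes. It follows from \name{Martin}'s Borel determinacy theorem \cite{martin} by an argument of \name{Mertens} and \name{Neyman} \cite{mertens}, developed further in \cite{leroux13,lp14}. How much of this existence theory is within reach of the dynamics?

We show that, for classes of games closed under restriction to subtrees, there is no gap between existence and reachability. Consider a game on a finitely branching tree whose preferences are strict weak orders, for instance given by payoffs. Theorem~\ref{thm:main} states that the following are equivalent:
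\begin{enumerate}
\item Every restriction of the game to a subtree has a Nash equilibrium.
\item In every such restriction, from every profile, some countable sequence of lazy improvements ends at a Nash equilibrium.
\end{enumerate}

Some features of this result are:
\begin{itemize}
\item There may be infinitely many players and infinitely many outcomes, and the preferences need not be continuous or measurable.
\item A player whose preference has no infinite descending chain can be required to use only lazy \emph{best} responses.
\item For Borel payoffs, the two conditions fail exactly when the game contains a certain one-player stopping problem without an optimal solution (Theorem~\ref{thm:borel}). In particular they hold for winning sets of every Borel rank, and for upper semicontinuous payoffs.
\item The conclusion concerns \emph{some} sequence. Unlike in the $\Delta^0_2$ case, this is unavoidable already for a $\Sigma^0_2$ winning set (Example~\ref{ex:buchi}). The steps open to a player depend only on her own preference and on the current profile, but our choice among these steps and among accumulation points depends on the whole game, and we make no claim of effectivity.
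\end{itemize}

There is an analogous question for finite games in normal form, where restrictions are obtained by deleting strategies. \name{Yamamori} and \name{Takahashi} \cite{yt} showed that existence in all restrictions implies weak acyclicity for two players. This fails for three players, even with two strategies each \cite[Theorem 4.1]{fjs}. On trees, the number of players turns out not to matter.

The difficulty lies in the threats. An equilibrium of an infinite game may depend on choices along uncountably many plays that do not occur. An unrestricted better response can install all of a player's threats at once, which is why an antagonistic two-player game with an equilibrium needs at most three such steps \cite[Observation 4]{leroux14}. A lazy step alters a single play, and that play must benefit the player who makes the step. We argue indirectly. We refine lazy improvement so that it is compatible with subgames, and consider a minimal closed set of profiles that the refined dynamics cannot leave. Minimality forces the players to be willing to leave and re-enter subgames so often that the threats of an equilibrium can be assembled inside this set.

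Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:hereditary} defines the refined dynamics. Section~\ref{sec:traps} reduces the problem to minimal closed invariant sets, and Section~\ref{sec:main} analyses these and proves the main theorem. Section~\ref{sec:borel} applies it to Borel payoffs. Section~\ref{sec:counter} collects examples that delimit the result.

\section{Background and Notation}\label{sec:background}

Except in Example~\ref{ex:branching}, a \emph{tree} is a rooted tree in which every vertex has at least one and at most finitely many children. Leaves can be accommodated by prolonging them with infinite paths. A vertex is \emph{branching} if it has at least two children. A vertex is \emph{below} $h$ if it is $h$ or a descendant of $h$. A \emph{play} is an infinite path from the root.

\begin{definition}[Sequential games]
A sequential game is a tuple $g=(A,T,d,(\prec_a)_{a\in A})$ where
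\begin{itemize}
\item $A$ is a set of players and $T$ is a tree,
\item $d$ assigns an owner in $A$ to each vertex,
\item each $\prec_a$ is a strict weak order on the plays, i.e.\ the relation $p\preceq_a q:\Leftrightarrow\neg(q\prec_a p)$ is total and transitive.
\end{itemize}
\end{definition}

We read $p\prec_a q$ as ``$a$ prefers $q$ to $p$'', and write $p\sim_a q$ for indifference. A payoff function $u_a$ gives the preference $p\prec_a q:\Leftrightarrow u_a(p)<u_a(q)$. A preference is \emph{well-founded} if there is no infinite chain $p_0\succ_a p_1\succ_a\cdots$. Greatest and least elements are understood up to indifference.

The \emph{subgame} $g_h$ is played on the vertices below $h$, and we identify its plays with the plays of $g$ through $h$. If $S\subseteq T$ is a tree with the same root as $T$, the \emph{restriction} $g|S$ is played on $S$ with the inherited owners and preferences. The game itself counts as a restriction.

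A \emph{profile} $s$ chooses a child $s(h)$ of every vertex $h$. With the product topology, the profiles form a compact metrizable space. We use the following notation, also within subgames.
\begin{itemize}
\item $s|_h$ is the profile of $g_h$ given by $s$, and $s[h\leftarrow y]$ results from replacing it with the profile $y$ of $g_h$.
\item $\rho(h,s)$ is the play that passes through $h$ and follows $s$ from there on.
\item $D_a(h,s)$ is the set of plays that pass through $h$ and, from there on, follow $s$ at all vertices not owned by $a$.
\item $s[p]$ is the profile that follows the play $p$ at the vertices of $p$ and agrees with $s$ elsewhere.
\end{itemize}
We omit $h$ when it is the root. Thus $\rho(s)$ is the play \emph{induced} by $s$, and $s$ is a \emph{Nash equilibrium} if $p\preceq_a\rho(s)$ for all $a\in A$ and $p\in D_a(s)$. Lazy improvement and ordinal sequences are defined as in \cite{lp16}.

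\begin{definition}[Lazy improvement]
A lazy improvement of player $a$ is a step from $s$ to $s[p]$, where $p\in D_a(s)$ and $\rho(s)\prec_a p$. It is a lazy best response if moreover $p$ is greatest in $D_a(s)$.
\end{definition}

\begin{definition}[Ordinal sequences]
Let $\to$ be a relation on a topological space. An ordinal-indexed family $(s_\beta)$ is a sequence of $\to$ if consecutive terms satisfy $s_\beta\to s_{\beta+1}$, and if for each limit index $\lambda$, every neighbourhood of $s_\lambda$ contains $s_\beta$ for cofinally many $\beta<\lambda$. We say that $t$ is \emph{reachable} from $s$ if there is a sequence $(s_\beta)_{\beta\leq\alpha}$ with $\alpha$ countable, $s_0=s$ and $s_\alpha=t$.
\end{definition}

\begin{definition}[Total solvability and ascending combs]\hfill
\begin{itemize}
\item A game is \emph{totally solvable} if each of its restrictions has a Nash equilibrium.
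\item An \emph{ascending comb} for player $a$ consists of plays $q\prec_a r_0\prec_a r_1\prec_a\cdots$ such that the last common vertex of $q$ and $r_n$ is owned by $a$, and its depth is strictly increasing in $n$.
\end{itemize}
\end{definition}

\begin{center}
\begin{tikzpicture}[x=16mm,y=10mm]
\foreach \i in {0,1,2}{
  \node (h\i) at (\i,0) {$a$};
  \node (r\i) at (\i,-1) {$r_{\i}$};
  \draw (h\i)--(r\i);}
\node (q) at (3.6,0) {$q$};
\draw (h0)--(h1);
\draw (h1)--(h2);
\draw[dashed] (h2)--(q);
\end{tikzpicture}
\end{center}

\begin{observation}\label{obs:comb}
In a totally solvable game, every set $D_a(h,s)$ has a greatest element for $a$, and there is no ascending comb.
\end{observation}

\begin{proof}
Both $D_a(h,s)$ and an ascending comb for $a$ are the set of all plays of a subtree whose branching vertices belong to $a$. A Nash equilibrium of such a restriction induces a play that is greatest for $a$.
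\end{proof}

\section{Defining \emph{hereditary improvement}}\label{sec:hereditary}

From here up to and including Proposition~\ref{prop:singleton}, the game $g$ is totally solvable. We also fix a set $B$ of players with well-founded preferences. It may be empty, and it is kept when we pass to subgames and restrictions. We write $\val_a(h,s)$ for a greatest play of $D_a(h,s)$, and call it the \emph{value} of $h$ for $a$. It depends only on $s|_h$.

A lazy improvement that enters a subgame may replace the play waiting there with a worse one. We exclude this, so that every subgame only ever sees improvement steps. A condition of this kind was studied for finite games in \cite{bghl} under the name of subgame improvement, and best responses in subgames are used in \cite{aptsimon} to prove weak acyclicity of finite games.

\begin{definition}[Hereditary improvement]\label{def:hereditary}
Let $x$ be a profile of $g_h$. A play $p\in D_a(h,x)$ is \emph{hereditary} if every vertex $w$ of $p$ below $h$ satisfies $\rho(w,x)=p$ or $\rho(w,x)\prec_a p$. We write $x\to x[p]$, and speak of a \emph{step} of $a$ in $g_h$, if
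\begin{itemize}
\item $p\in D_a(h,x)$ is hereditary and differs from $\rho(h,x)$, and
\item $p$ is greatest in $D_a(v,x)$, where $v=h$ if $a\in B$, and $v$ is the last common vertex of $p$ and $\rho(h,x)$ if $a\notin B$.
\end{itemize}
\end{definition}

Every step is a lazy improvement, and every step of a player in $B$ is a lazy best response. The next lemma implies that the profiles without steps are exactly the Nash equilibria.

\begin{lemma}\label{lem:hereditary}
Some greatest play of $D_a(h,x)$ is hereditary.
\end{lemma}

\begin{proof}
Let $p$ be greatest. If $\rho(w,x)\prec_a p$ for all vertices $w$ of $p$ below $h$, we are done. Otherwise let $w$ be the first one with $p\preceq_a\rho(w,x)$, and put $q:=\rho(w,x)$. Then $q$ is greatest in $D_a(h,x)$. The earlier vertices $w'$ of $q$ satisfy $\rho(w',x)\prec_a q$, and the others satisfy $\rho(w',x)=q$.
\end{proof}

\begin{lemma}\label{lem:steps}
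Let $x$ be a profile of $g_h$, let $a=d(h)$, and let $c$ be a child of $h$.
\begin{enumerate}
\item (Projection) If $x\to x'$ in $g_h$, then $x'|_c=x|_c$, or $x'(h)=c$ and $x|_c\to x'|_c$ in $g_c$.
\item (Lifting) Let $x(h)=c$, and let $x|_c\to y$ be a step in $g_c$. Then $x\to x[c\leftarrow y]$, unless the step is made by $a$, and $a\in B$, and $\val_a(c,x)\prec_a\val_a(c',x)$ for some sibling $c'$ of $c$.
\item (Switching) Let $x(h)\neq c$. There is a step from $x$ to a profile choosing $c$ iff $c$ has the greatest value for $a$ among the children of $h$ and $\rho(h,x)\prec_a\val_a(c,x)$. In that case $x\to x[p]$ for every greatest play $p$ of $D_a(c,x)$ that is hereditary in $g_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $x'=x[p]$ be a step of player $b$ with $x'|_c\neq x|_c$. Then $p$ passes through $c$, differs from $\rho(c,x)$, and is hereditary in $g_c$. If the vertex $v$ of Definition~\ref{def:hereditary} is $h$, then $p$ is greatest in $D_b(w,x)$ for every vertex $w$ of $p$ below $h$. Otherwise $b\notin B$, and $v$ is the same for $g_h$ and $g_c$.

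2. We have $\rho(h,x)=\rho(c,x)$, so the new play is hereditary in $g_h$ and the last common vertex is unchanged. It remains to consider a step of some $b\in B$. If $b\neq a$, then $D_b(h,x)=D_b(c,x)$. If $b=a$, then $D_a(h,x)$ is the union of the $D_a(c',x)$ over all children $c'$.

3. Such a step can only be made by $a$, and it has $v=h$ whether or not $a\in B$. The claim is now Definition~\ref{def:hereditary} together with Lemma~\ref{lem:hereditary}.
\end{proof}

A step as in the third item is called a \emph{switch} to $c$. It does not alter the subprofiles at the other children of $h$.

\section{Traps}\label{sec:traps}

The following notion combines the minimal sets of topological dynamics with the sink equilibria of \cite{gmv}.

\begin{definition}[Traps]
A set is \emph{invariant} if no step leads out of it. A \emph{trap} is a non-empty, closed, invariant set of profiles.
\end{definition}

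By compactness and Zorn's lemma, every trap contains a minimal one. Lemma~\ref{lem:reach} holds for any relation on a compact metrizable space, and it is the only place in the proof where ordinals are handled.

\begin{lemma}\label{lem:reach}
For every profile $s$, the set $R(s)$ of profiles reachable from $s$ by $\to$ contains a trap.
\end{lemma}

\begin{proof}
Reachability is transitive, by concatenation. Moreover:
\begin{quote}
$(*)$ If $s_{n+1}\in R(s_n)$ for all $n\in\mathbb N$, and $t$ is the limit of a subsequence of $(s_n)$, then $t\in R(s_n)$ for all $n$.
\end{quote}
This is clear if $(s_n)$ is eventually constant. Otherwise the witnessing sequences from $s_n$ onwards concatenate to a sequence of countable limit length, in which the $s_m$ occupy cofinal positions, and we can append $t$.

Let $(U_n)_{n\in\mathbb N}$ be a base of the topology, and let $s_0:=s$. Choose $s_{n+1}\in R(s_n)$ such that $R(s_{n+1})\cap U_n=\emptyset$ if this is possible, and let $s_{n+1}:=s_n$ otherwise. Let $s'$ be the limit of a subsequence. By $(*)$ we have $R(s')\subseteq R(s_n)$ for all $n$. Hence, if $U_n$ meets $R(s')$, the choice was impossible at stage $n$, and $U_n$ meets $R(t)$ for every $t\in R(s')$.

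The set $R(s')\subseteq R(s)$ is non-empty and invariant. Let $t$ be in its closure. By the previous paragraph, every neighbourhood of $t$ can be reached from every point of $R(s')$. So there are $t_0\in R(s')$ and $t_{k+1}\in R(t_k)$ with $(t_k)$ converging to $t$, and $(*)$ gives $t\in R(s')$. Thus $R(s')$ is a trap.
\end{proof}

It remains to show that every minimal trap contains a Nash equilibrium. For a set $K$ of profiles we put $K_h:=\{s|_h : s\in K\}$.

\begin{lemma}\label{lem:project}
Let $K$ be a minimal trap of $g_h$, and let $c$ be a child of $h$ chosen by some member of $K$.
\begin{enumerate}
\item For every $y\in K_c$ there is $x\in K$ with $x(h)=c$ and $x|_c=y$.
\item If the set $Z_y:=\{z\in K : z|_c=y,\ z(h)\neq c\}$ is non-empty, one of its members admits a switch to $c$.
\item $K_c$ is a minimal trap of $g_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The set $F:=\{x|_c : x\in K,\ x(h)=c\}$ is non-empty and compact. By projection, $\{x\in K : x|_c\in F\}$ is a trap, so it equals $K$.

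2. The set $Z_y$ is a non-empty, closed, proper subset of $K$, so some step leaves it. By projection, this step is a switch to $c$.

3. The set $K_c$ is non-empty and compact. Let $y\in K_c$ and $y\to y[p]$, and take $x$ as in the first item. If the step lifts to $x$, then $y[p]\in K_c$. Otherwise it is a step of $a=d(h)\in B$, and some sibling has a greater value than $c$. Then $a$ can switch from $x$ to a sibling of greatest value, so $Z_y\neq\emptyset$. By the second item, some $z\in Z_y$ admits a switch to $c$. As $a\in B$, the play $p$ is greatest in $D_a(c,y)$, and it is hereditary. Hence $z\to z[p]$, and again $y[p]\in K_c$. So $K_c$ is a trap.

If $F\subseteq K_c$ is a trap of $g_c$, then $\{x\in K : x|_c\in F\}$ is a trap by projection. It equals $K$, so $F=K_c$.
\end{proof}

Call a trap \emph{full} if every vertex of the tree lies on the play induced by one of its members.

\begin{lemma}\label{lem:full}
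Let $K$ be a minimal trap of $g$, and let $V$ be the tree formed by the plays that its members induce.
\begin{enumerate}
\item For every $h\in V$, the set $K_h$ is a minimal trap of $g_h$.
\item The members of $K$ restrict to profiles of $g|V$, and these form a full minimal trap of $g|V$.
\item A member of $K$ is a Nash equilibrium of $g$ iff its restriction is one of $g|V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Induction on the depth of $h\in V$, using Lemma~\ref{lem:project}, gives the first item. It also shows that every $x\in K_h$ equals $s|_h$ for some $s\in K$ whose induced play passes through $h$. Therefore $\rho(h,x)$ lies in $V$ for all $x\in K_h$. In particular, members of $K$ restrict to profiles of $g|V$.

Let $s\in K$, $h\in V$ and $a\in A$, and let $p$ be a hereditary greatest play of $D_a(h,s)$. Either $p=\rho(h,s)$ or $s|_h\to(s|_h)[p]$. In both cases $p$ is induced by a member of $K_h$, so it lies in $V$. Thus $\val_a(h,s)$ is the same in $g$ and in $g|V$, which proves the third item.

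Every step from $s\in K$ uses a play of $V$, since $K$ is invariant. As the values agree, the steps from $s$ in $g$ correspond exactly to the steps from its restriction in $g|V$. So the continuous restriction map sends $K$ onto a trap $K'$ of $g|V$, and the preimage in $K$ of any trap contained in $K'$ is a trap. Hence $K'$ is minimal, and it is full by the definition of $V$.
\end{proof}

\section{Reaching a Nash equilibrium}\label{sec:main}

In the lemmas of this section, $K$ is a full minimal trap of $g$. Thus every $K_h$ is a minimal trap of $g_h$, and every child of $h$ is chosen by some member of $K_h$. Define
\[W_a(h):=\{r : \val_a(h,x)\preceq_a r\text{ for some }x\in K_h\}.\]
This set of plays is non-empty and upward closed for $a$. It records the levels to which $a$ can be held in $g_h$ without leaving the trap.

Let $x\in K_h$ and $c=x(h)$. The \emph{fibre} of $x$ is the set $\{y : x[c\leftarrow y]\in K_h\}$, a non-empty closed subset of $K_c$. We call $x$ \emph{free} if its fibre is all of $K_c$.

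\begin{observation}\label{obs:free}
Let $x\in K_h$, $c=x(h)$ and $a=d(h)$. Then $x$ is free if $a\notin B$. It is also free if $\val_a(c',x)\preceq_a\val_a(c,y)$ for all siblings $c'$ of $c$ and all $y$ in the fibre of $x$.
\end{observation}

\begin{proof}
In both cases the fibre is invariant by lifting, and $K_c$ is a minimal trap.
\end{proof}

The next lemma is the core of the proof. Its third item lets us place suitable subprofiles at all children of a vertex but one, and then leave them untouched while working inside the remaining child.

\begin{lemma}\label{lem:local}
Let $h$ be a branching vertex and $a=d(h)$.
\begin{enumerate}
\item The set $W_a(c)$ is the same for all children $c$ of $h$.
\end{enumerate}
Denote this set by $W$. For a child $c$, call $Y\subseteq K_c$ \emph{yielding} if for every $r\in W$ there is $y\in Y$ with $\val_a(c,y)\preceq_a r$ and $\rho(c,y)\prec_a r$.
\begin{enumerate}\setcounter{enumi}{1}
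\item For every child $c$, the set $K_c$ is yielding.
\item Let $r\in W$, let $c^*$ be a child, and let a yielding set $Y_c\subseteq K_c$ be given for each child $c\neq c^*$. Then there is a free $x\in K_h$ with $x(h)=c^*$ such that $x|_c\in Y_c$ and $\val_a(c,x)\preceq_a r$ for all $c\neq c^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
All values and comparisons in this proof are those of $a$.

1. Otherwise there are children $c,c'$ and $y\in K_c$ such that $\val_a(c,y)\prec_a\val_a(c',y')$ for all $y'\in K_{c'}$. By Lemma~\ref{lem:project}.1, some member of $K_h$ chooses $c$ and has the subprofile $y$ there. From it, $a$ can switch to a sibling of greatest value, so $Z_y\neq\emptyset$. No member of $Z_y$ admits a switch to $c$, since $c'$ has a greater value. This contradicts Lemma~\ref{lem:project}.2.

Before turning to the other items, suppose that $W$ has a least element $m$. Call $x\in K_h$ \emph{tight} if all children other than $x(h)$ have value $\sim_a m$. Tight profiles are free by Observation~\ref{obs:free}. We claim that one exists.

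Let $x\in K_h$ not be tight, let $c=x(h)$, and let $\theta\succ_a m$ be the greatest value of an unchosen child. If $x$ is free, choose $y\in K_c$ of value $\sim_a m$. If it is not, Observation~\ref{obs:free} gives some $y$ in its fibre of value $\prec_a\theta$. In both cases $x[c\leftarrow y]\in K_h$, and from this profile $a$ can switch to a child of value $\theta$. In the finite multiset of the values of unchosen children, this replaces one occurrence of $\theta$ with a smaller value. If $a\in B$, this can be repeated only finitely often, by well-foundedness. If $a\notin B$, the same holds because every profile is free, so the new value is always $\sim_a m$. We therefore arrive at a tight profile.

2. If $r\in W$ is not least in $W$, some $y\in K_c$ satisfies $\rho(c,y)\preceq_a\val_a(c,y)\prec_a r$. So let $r=m$ be least. Call a child $c$ \emph{stuck} if no $y\in K_c$ satisfies $\val_a(c,y)\sim_a m$ and $\rho(c,y)\prec_a m$, and assume that some child is stuck.

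Take a tight profile. If its chosen child is not stuck, substitute there a subprofile $y$ witnessing this. All children now have value $\sim_a m$ and the induced play is worse than $m$, so $a$ can switch to a stuck child. The result is again tight. In either case we have a tight $x$ such that $c=x(h)$ is stuck.

The set $\{x[c\leftarrow y] : y\in K_c\}$ is a closed subset of $K_h$. A switch from $x[c\leftarrow y]$ would require $\val_a(c,y)\preceq_a m$ and $\rho(c,y)\prec_a m$, so there is none, and the set is a trap. It is a proper subset of $K_h$, because some member of $K_h$ chooses another child. This contradicts minimality.

3. Put $Y_{c^*}:=K_{c^*}$, which is yielding by the second item. If $a\notin B$, start from any member of $K_h$. If $a\in B$, then $W$ has a least element, and we start from a tight member. Arrange the unchosen children in a queue, in order of non-increasing value, and repeat the following operation.
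\begin{quote}
Let $c$ be the chosen child, and let $r'\in W$ be the least among $r$ and the values of the children in the queue. Substitute at $c$ some $y\in Y_c$ with $\val_a(c,y)\preceq_a r'$ and $\rho(c,y)\prec_a r'$. Switch to the first child of the queue, remove that child from the queue, and append $c$.
\end{quote}
The substitution stays in $K_h$ because the current profile is free. The switch is possible by the choice of $y$, and the queue remains ordered. The new profile is free: this is automatic if $a\notin B$, and tightness is preserved if $a\in B$.

The children are thus chosen in cyclic order. Once each has been appended at least once, we continue until $c^*$ is chosen. The profile at that point is as required.
\end{proof}

\begin{corollary}\label{cor:monotone}
Let $c$ be a child of $h$.
\begin{enumerate}
\item Some free member of $K_h$ chooses $c$.
\item $W_a(c)\subseteq W_a(h)$ for every player $a$, with equality if $a=d(h)$.
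\end{enumerate}
\end{corollary}

\begin{proof}
Both claims are immediate if $h$ is not branching, so assume that it is. The first claim follows from Lemma~\ref{lem:local}. For the second, let $y\in K_c$, and let $x\in K_h$ be free with $x(h)=c$. If $a=d(h)$, we use Lemma~\ref{lem:local}.3 to choose $x$ so that all siblings of $c$ have value $\preceq_a\val_a(c,y)$. In either case $x[c\leftarrow y]\in K_h$ and $\val_a(h,x[c\leftarrow y])\sim_a\val_a(c,y)$, which gives the inclusion. If $a=d(h)$, the converse inclusion follows from $D_a(c,x')\subseteq D_a(h,x')$ for all $x'\in K_h$.
\end{proof}

An \emph{exit} of a play at one of its vertices is a child of that vertex that is not on the play. Free profiles can be glued along a play, with independent choices at its exits.

\begin{lemma}\label{lem:glue}
Let $h_0,h_1,\dots$ be the vertices of a play $q$ from $h_0$ onwards. For each $i$ let $x_i\in K_{h_i}$ be free with $x_i(h_i)=h_{i+1}$. Let $x$ be the profile of $g_{h_0}$ that follows $q$ and agrees with $x_i$ below the exits at $h_i$, for every $i$. Then $x\in K_{h_0}$.
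\end{lemma}

\begin{proof}
Substitute $x_n$ into $x_{n-1}$ at $h_n$, the result into $x_{n-2}$ at $h_{n-1}$, and so on. By freeness this yields a member of $K_{h_0}$, and it agrees with $x$ at all vertices that are not below $h_n$. These profiles converge to $x$, and $K_{h_0}$ is closed.
\end{proof}

We can now show that the threats available inside the trap are as strong as those of an arbitrary profile.

\begin{lemma}\label{lem:threat}
Let $\sigma$ be any profile of $g$, let $h$ be a branching vertex owned by $a$, and let $p$ be a play with $\val_a(h,\sigma)\preceq_a p$. Then $p\in W_a(h)$.
\end{lemma}

\begin{proof}
Let $S$ be the set of vertices below $h$ that lie on plays of $D_a(h,\sigma)$, and let $E$ be the set of branching vertices in $S$ owned by $a$. Note that $h\in E$, and that all children of vertices of $E$ are in $S$. Assume that $p\notin W_a(h)$. By Corollary~\ref{cor:monotone},
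\begin{equation}\label{eq:below}
q\preceq_a p\prec_a r\qquad\text{for all }q\in D_a(h,\sigma),\ w\in S\text{ and }r\in W_a(w).
\end{equation}

Suppose first that every $w\in E$ has a descendant $w'\in E$ with $W_a(w')\subsetneq W_a(w)$. We obtain vertices $w_0,w_1,\dots$ of $E$ along one play $q\in D_a(h,\sigma)$ such that the sets $W_a(w_n)$ strictly decrease. Let $c_n$ be an exit of $q$ at $w_n$. Since $W_a(c_n)=W_a(w_n)$ properly contains the upward closed set $W_a(w_{n+1})$, there is $y_n\in K_{c_n}$ such that the play $r_n:=\val_a(c_n,y_n)$ lies in $W_a(w_n)\setminus W_a(w_{n+1})$. This play passes through $c_n$. Using \eqref{eq:below} we get $q\prec_a r_0\prec_a r_1\prec_a\cdots$. This is an ascending comb, contrary to Observation~\ref{obs:comb}.

By Corollary~\ref{cor:monotone}, there is therefore some $e\in E$ such that $W_a(w)=W:=W_a(e)$ for all $w\in E$ below $e$. For $w\in S$ below $e$ and $N\in\mathbb N$, let $Y^N_w$ be the set of all $x\in K_w$ such that
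\begin{itemize}
\item $\rho(w,x)=\rho(w,\sigma)$, and
\item $x$ agrees with $\sigma$ at the vertices of $S$ that lie fewer than $N$ levels below $w$.
\end{itemize}
We prove by induction on $N$ that for all such $w$ and all $r\in W$, some $x\in Y^N_w$ has $\val_a(w,x)\preceq_a r$. By \eqref{eq:below}, this implies that $Y^N_c$ is yielding whenever $c$ is a child of a vertex of $E$ below $e$.

Given $N$, $w$ and $r$, apply Lemma~\ref{lem:glue} along $q:=\rho(w,\sigma)$, starting at $w$. At the vertices of $q$ in $E$, use the free profile provided by Lemma~\ref{lem:local}.3 for this $r$, where the yielding set at an exit $c$ is $K_c$ if $N=0$, and $Y^{N-1}_c$ if $N>0$. At the other vertices, use any free profile that follows $q$ there. The resulting $x\in K_w$ induces $q$, and $q\prec_a r$ by \eqref{eq:below}. Every other play of $D_a(w,x)$ leaves $q$ at a vertex of $E$, and is therefore $\preceq_a r$. Finally, a vertex of $S$ fewer than $N$ levels below $w$ is either on $q$, or fewer than $N-1$ levels below an exit at a vertex of $E$. So $x\in Y^N_w$, and the induction is complete.

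In particular, every $Y^N_e$ is non-empty. By compactness, some $x\in K_e$ agrees with $\sigma$ at all vertices of $S$ below $e$. Then $D_a(e,x)=D_a(e,\sigma)\subseteq D_a(h,\sigma)$, so $\val_a(e,x)\preceq_a p$. This means $p\in W_a(e)$, contrary to \eqref{eq:below}.
\end{proof}

\begin{proposition}\label{prop:singleton}
In a totally solvable game, every minimal trap consists of a single Nash equilibrium.
\end{proposition}

\begin{proof}
A Nash equilibrium forms a trap by itself, so it suffices to find one in the given minimal trap $K$. Restrictions of $g$ are totally solvable, so by Lemma~\ref{lem:full} we may assume that $K$ is full.

Let $\sigma$ be a Nash equilibrium of the game, and let $p:=\rho(\sigma)$. If $h$ is a branching vertex of $p$ and $a=d(h)$, then $\val_a(h,\sigma)\preceq_a p$, so $p\in W_a(h)$ by Lemma~\ref{lem:threat}. By Corollary~\ref{cor:monotone} and Lemma~\ref{lem:local}, there is a free $x_h\in K_h$ that follows $p$ at $h$ and satisfies $\val_a(c,x_h)\preceq_a p$ for every exit $c$ at $h$. At the non-branching vertices every profile in $K_h$ is free. Lemma~\ref{lem:glue} glues these profiles into some $s\in K$ with $\rho(s)=p$.

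For any player $a$, a play of $D_a(s)$ other than $p$ leaves $p$ at a vertex owned by $a$, and is thus $\preceq_a p$. So $s$ is a Nash equilibrium.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g$ be a sequential game on a finitely branching tree, with any set of players, whose preferences are strict weak orders. The following are equivalent.
\begin{enumerate}
\item Every restriction of $g$ has a Nash equilibrium.
\item In every restriction of $g$, from every profile, some countable sequence of lazy improvements ends at a Nash equilibrium.
\end{enumerate}
If these hold, the sequences can be chosen so that every step of a player with a well-founded preference is a lazy best response, and every other step is a best response in the subgame rooted at the last common vertex of the old and the new play.
\end{theorem}

\begin{proof}
The second condition clearly implies the first. Assume the first, and let $B$ be the set of all players with well-founded preferences. Every restriction of $g$ is totally solvable. In it, the profiles reachable by hereditary improvement from a given profile include a minimal trap by Lemma~\ref{lem:reach}, and hence a Nash equilibrium by Proposition~\ref{prop:singleton}. The steps have the stated form by Definition~\ref{def:hereditary}.
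\end{proof}

\section{Games with Borel payoffs}\label{sec:borel}

Theorem~\ref{thm:main} turns existence theorems into reachability theorems. For Borel payoffs the relevant existence result, Proposition~\ref{prop:existence} below, is essentially due to \name{Le Roux} and \name{Pauly} \cite[Section 4 of the extended version]{lp14}, and builds on \cite{mertens,leroux13}. We include a proof, along their lines, of the form that we need.

We use \name{Martin}'s theorem \cite{martin} as follows. If the vertices of a tree are divided between two sides and $X$ is a Borel set of plays, then either the first side has a strategy all of whose plays lie in $X$, or the second side has a strategy none of whose plays lies in $X$.

\begin{proposition}\label{prop:existence}
A game on a finitely branching tree with real-valued Borel payoffs $(u_a)_{a\in A}$ and without ascending combs has a Nash equilibrium.
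\end{proposition}

\begin{proof}
First, $u_a$ attains a maximum $m_a(h,s)$ on each set $D_a(h,s)$. Otherwise, by compactness, there are plays $r_n$ in this set whose payoffs increase strictly to the supremum and which converge to some $q$ in the set. Then $q$ and a subsequence of $(r_n)$ form an ascending comb.

Call an upward closed set $U\subseteq\mathbb R$ \emph{enforceable} by $a$ at $h$ if $a$ has a strategy in $g_h$ that keeps her payoff in $U$. Let $G_a(h)$ be the intersection of all these sets. Every enforceable set contains $m_a(h,s)$, so $m_a(h,s)\in G_a(h)$ for all $s$. By determinacy, $G_a(h)$ is itself enforceable. Moreover, if $t\in G_a(h)$ then $(t,\infty)$ is not enforceable, so by determinacy some profile $s$ has $m_a(h,s)\leq t$. We say that $s$ \emph{holds $a$ to $t$} at $h$.

Build a play $p$, with vertices $h_0,h_1,\dots$, as follows. Each player $a$ starts with a strategy enforcing $G_a(h_0)$. Whenever $G_a(h_i)\neq G_a(h_{i-1})$, she adopts a strategy enforcing $G_a(h_i)$ at $h_i$. Her current strategy continues to enforce its set along $p$, so the sets $G_a(h_i)$ are non-increasing. Let $G$ be their intersection. We claim that $u_a(p)\in G$.

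This is clear if the sets are eventually constant. Otherwise choose $t_i\in G_a(h_i)\setminus G$ for all $i$. Let $s$ follow $p$ and, below the exits at each $h_i$ owned by $a$, agree with a profile holding $a$ to $t_i$ at $h_i$. All plays of $D_a(s)$ other than $p$ then have payoffs outside $G$. But $m_a(h_0,s)\geq m_a(h_i,s)\in G_a(h_i)$ for all $i$, so $m_a(h_0,s)\in G$. Hence $u_a(p)\in G$.

By the claim, for each $i$ some profile holds $a=d(h_i)$ to $u_a(p)$ at $h_i$. Following $p$, and using this profile below the exits at $h_i$, gives a Nash equilibrium.
\end{proof}

\begin{theorem}\label{thm:borel}
Let $g$ be a game on a finitely branching tree, with any set of players and real-valued Borel payoffs. Lazy improvement can reach a Nash equilibrium from every profile of every restriction of $g$ iff $g$ has no ascending comb.
\end{theorem}

\begin{proof}
Restrictions inherit Borel payoffs and the absence of ascending combs. So, by Proposition~\ref{prop:existence} and Observation~\ref{obs:comb}, the game is totally solvable iff it has no ascending comb. Now apply Theorem~\ref{thm:main}.
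\end{proof}

\begin{corollary}\label{cor:borel}
Let $g$ be a game on a finitely branching tree, with any set of players and real-valued Borel payoffs, and let $s$ be any profile.
\begin{enumerate}
\item If each payoff function takes finitely many values, in particular for win-lose objectives, some countable sequence of lazy best responses leads from $s$ to a Nash equilibrium.
\item If each payoff function is upper semicontinuous or has no strictly increasing infinite sequence of values, some countable sequence of lazy improvements leads from $s$ to a Nash equilibrium.
\item If each payoff function is bounded above and $\varepsilon>0$, some countable sequence of lazy improvements leads from $s$ to a profile where no player can gain $\varepsilon$ or more by deviating.
\end{enumerate}
\end{corollary}

\begin{proof}
In an ascending comb, the plays $r_n$ converge to $q$ and their payoffs increase strictly, starting above $u_a(q)$. The hypotheses of the first two items exclude this, so the game is totally solvable and Theorem~\ref{thm:main} applies. In the first item all preferences are well-founded. For the third item, apply the second to the payoffs $\lfloor u_a/\varepsilon\rfloor$. An improvement for these is an improvement for $u_a$, and a gain of at least $\varepsilon$ in $u_a$ increases $\lfloor u_a/\varepsilon\rfloor$.
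\end{proof}

For two antagonistic win-lose players, the winner's strategy in a Nash equilibrium is a winning strategy. Corollary~\ref{cor:borel} thus contains a dynamical form of Borel determinacy on finitely branching trees: from any pair of strategies, a winning strategy can be produced by letting the current loser repair one play at a time and passing to suitable accumulation points.

\section{Some counterexamples}\label{sec:counter}

The first example lies just beyond $\Delta^0_2$. Its first item explains the existential form of Theorem~\ref{thm:main}. Its second item shows that accumulation points cannot be replaced with limits.

\begin{example}\label{ex:buchi}
Players $a$ and $b$ alternately choose bits. Player $b$ wins if he chooses $1$ infinitely often, and $a$ wins otherwise. Let $s^0$ be the profile that chooses $0$ everywhere.
\begin{enumerate}
\item There is an uncountable sequence of lazy improvements starting at $s^0$.
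\item Every sequence of lazy improvements from $s^0$ to a Nash equilibrium fails to converge at some limit stage.
\end{enumerate}
\end{example}

\begin{proof}
1. After finitely many steps, the profile differs from $s^0$ only along finitely many plays. Then either player can win from any vertex against the other's strategy: $b$ by always choosing $1$, and $a$ by leaving those plays. Fix $k$. At depth less than $k$, the current loser can therefore improve while changing nothing, or while changing exactly one of her own choices on the induced play. So any single choice on the induced play at depth less than $k$ can be flipped within two steps, with no other change at these depths.

Such flips can reset all choices at depth less than $k$ to $0$: choose $1$ at the root and reset that subtree recursively, then choose $0$ and reset the other subtree. Make one arbitrary improvement followed by such a reset, for $k=1,2,\dots$. The resulting $\omega$-sequence starts at $s^0$ and accumulates at $s^0$, so it can be repeated $\omega_1$ times.

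2. Assume that $(s_\beta)_{\beta\leq\alpha}$ converges at all limit stages and ends at a Nash equilibrium. Player $b$ wins in $s_\alpha$, since he can always deviate and win. Let $S$ be the set of vertices on plays of $D_a(s_\alpha)$. If some $h\in S$ were never on an induced play, then $s_\alpha|_h=s^0|_h$, and $a$ could win by deviating through $h$. So each $h\in S$ is on the induced play at some stage, and by convergence there is a last such stage $\lambda(h)$.

The ordinal $\lambda$ does not increase from a vertex to its child. The two children of a vertex of $a$ in $S$ are both in $S$ and have different last stages, so $\lambda$ strictly decreases towards one of them. This yields an infinite descending sequence of ordinals.
\end{proof}

No countable ordinal bounds the lengths in Theorem~\ref{thm:main}, and giving up laziness would not change this.

\begin{example}\label{ex:length}
For every countable ordinal $\alpha$ there is a game with countably many players, open winning sets and at most two children per vertex, and a profile from which every sequence of better responses to a Nash equilibrium has at least $\alpha$ steps.
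\end{example}

\begin{proof}
We construct a game $g_\alpha$, a profile $t_\alpha$ and a play $z_\alpha$ by induction. Each player will own at most one branching vertex, so that all better responses are lazy, and will lose on at most one play. There will be a unique maximal improvement sequence from $t_\alpha$. It will have at least $\alpha$ steps and a last term, and only this term will induce $z_\alpha$.

The game $g_0$ has a single play. For $\alpha>0$, enumerate the ordinals less than $\alpha$ as $(\alpha_n)_{n\in\mathbb N}$, allowing repetitions. The $n$-th vertex of $z_\alpha$ belongs to a new player $a_n$, and has one exit, which leads to a copy of $g_{\alpha_n}$ with its own players. These players win on all plays outside their copy. Player $a_n$ loses only on the play $z_{\alpha_n}$ of the $n$-th copy. In $t_\alpha$, every $a_n$ chooses the exit, and the $n$-th copy carries $t_{\alpha_n}$.

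The dynamics must run the first copy to its end. Then $a_0$ must move on, the second copy must run to its end, and so forth. The sequence converges to a profile that induces $z_\alpha$, where everybody wins. The number of steps exceeds every $\alpha_n$.
\end{proof}

Finite branching is needed, even for games of depth two.

\begin{example}\label{ex:branching}
Player $a$ chooses $n\in\mathbb N$, and then $b$ decides which of the two wins. Every restriction has a Nash equilibrium, by backward induction. Start with $b$ letting $a$ win after every $n$. Each lazy improvement of $b$ changes his answer to the current $n$ only, and then $a$ must choose a new number. The sequence contains no Nash equilibrium and has no accumulation point.
\end{example}

Finally, restrictions cannot be replaced with subgames in the hypothesis of Theorem~\ref{thm:main}.

\begin{example}\label{ex:subgames}
Player $a$ either stops at some time $n$, or never stops and receives $0$. If she stops at time $n$, player $b$ gives her either $0$ or $\frac{n}{n+1}$. Player $b$ is indifferent between all plays. Any profile in which he always gives $0$ is a Nash equilibrium in every subgame. If he starts by always giving $\frac{n}{n+1}$, he never changes his strategy, and $a$ has no best response to it. So no Nash equilibrium is reachable.
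\end{example}

We do not know whether the two assumptions on preferences are necessary. In finite games, lazy improvement terminates for all acyclic preferences \cite{lp16}, whereas our proof relies on strict weak orders to compare the values of siblings. Well-foundedness is used only in Lemma~\ref{lem:local}, and it remains open whether lazy best responses suffice without it.

\end{document}
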